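# Improved Stopping Time and Density Trade-offs for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The measured continuous greedy algorithm of Feldman, Naor and Schwartz has two guarantees for a down-monotone solvable polytope $\mathcal P$. For a non-negative submodular objective and a stopping time $T\le 1$, it finds a point of $T\mathcal P$ with ratio $Te^{-T}$. For a monotone objective and a polytope of density $d$, it finds a point of $\mathcal P$ with ratio $1-(1-d)^{1/d}$. The optimal non-monotone ratio at $T=1$ was recently characterized. We improve the dependence on both parameters with a single algorithm.

For non-monotone objectives we obtain the ratio $2\sqrt{1+2T}-2-T$ for every $T\in(0,1]$. This exceeds the previously available bounds for every $T\le 0.97$, and we prove that it is within $\min\{T^6/4,\,0.01\}$ of the best possible ratio. For monotone objectives and $d\ge 1/2$ we obtain the ratio $1-(1-d)/(1+2\sqrt{d(1-d)})$. This is a strict improvement for every $d\in(1/2,1)$, and it is optimal. The results apply to contention resolution schemes and to dense matroid constraints.

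## 1 Introduction

Let $f:2^{\mathcal N}\to\mathbb R^+$ be a submodular function, and let $\mathcal P\subseteq[0,1]^{\mathcal N}$ be a polytope relaxing some constraint. We assume that $\mathcal P$ is *down-monotone* (closed under decreasing coordinates) and *solvable* (linear functions can be maximized over it efficiently). A standard way to maximize $f$ is to first maximize its *multilinear extension* $F(x)=\mathbb E[f(R(x))]$, where $R(x)$ contains each element $e$ independently with probability $x_e$, and then to round. Solutions are compared with $OPT$, the best set whose characteristic vector lies in $\mathcal P$.

Building on the continuous greedy algorithm [7], Feldman, Naor and Schwartz [14] proved two theorems about the first step. Each describes a trade-off.

The first trade-off concerns general objectives. Many rounding procedures need a point of the smaller polytope $T\mathcal P$, and Theorem 1.1 of [14] supplies one with ratio $Te^{-T}-o(1)$. Following [14], we call $T\in[0,1]$ the *stopping time*. At $T=1$ the ratio was raised to $0.372$ [10], $0.385$ [3] and $0.401$ [4], then to $4/9$ by Aggarwal and Lu [2], and to $2\sqrt3-3$ by Aggarwal and Du [1]. Finally, Chen et al. [9] characterized and attained the optimal ratio $\chi$. A sequence of hardness results [18, 13, 2] shows that $\chi\le 0.47044$.

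For $T<1$, these works yield two bounds. Scaling the output of [9] gives $\chi T$. In addition, the comparison lemma of [2] is stated for a parameter $c\in[1/2,1]$, but its proof works for every $c>0$. Taking $c=1/T$ gives $4T/(2+T)^2$, which is larger than $Te^{-T}$. We treat both bounds as known.

The second trade-off concerns monotone objectives. The *density* $d(\mathcal P)$ is the largest $d$ with $d\cdot\mathbf 1\in\mathcal P$, and Theorem 1.2 of [14] gives the ratio $1-(1-d)^{1/d}-o(1)$. Filmus, Schwartz and Smal [15] studied this question for a cardinality bound of $d|\mathcal N|$. Their algorithm has the same ratio, and their hardness result matches it when $1/d$ is an integer. Density-dependent bounds also appear in the work of Feldman and Kuhnle [12], on the basis of which the ratio is quoted as tight in [16]. We show that it is not tight for any $d\in(1/2,1)$.

### 1.1 Our Results

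#### 1.1.1 The Two Trade-offs

Define

$$\alpha(T)=2\sqrt{1+2T}-2-T,\qquad 
\beta(d)=\begin{cases}1-(1-d)^{1/d}& 0<d\le 1/2,\\[2pt] 1-\dfrac{1-d}{1+2\sqrt{d(1-d)}}& 1/2\le d\le 1.\end{cases}$$

The algorithm in the next two theorems is randomized, and runs in time polynomial in $n=|\mathcal N|$ and $1/\varepsilon$.

**Theorem 1.1.** *Let $f$ be non-negative and submodular, let $\mathcal P$ be down-monotone and solvable, and let $T\in(0,1]$ and $\varepsilon\in(0,1)$. One can find a point $y\in T\mathcal P$ with $\mathbb E[F(y)]\ge[\alpha(T)-\varepsilon]\cdot f(OPT)$.*

**Theorem 1.2.** *Suppose in addition that $f$ is monotone, and that $d\cdot\mathbf 1\in\mathcal P$ for a given $d\ge1/2$. One can find a point $y\in\mathcal P$ with $\mathbb E[F(y)]\ge[\beta(d)-\varepsilon]\cdot f(OPT)$. Moreover, $\beta(d)>1-(1-d)^{1/d}$ for every $d\in(1/2,1)$.*

We have $\alpha(T)>4T/(2+T)^2$ for every $T\in(0,1]$, and $\alpha(T)>0.473\,T>\chi T$ for every $T\le0.97$. At $T=1$, Theorem 1.1 recovers the ratio of [1] and does not improve on the optimal algorithm of [9]. For $T$ between $0.97$ and $1$, scaling the output of that algorithm may also be better.

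The next theorem, proved in Appendix B, bounds the room left for improvement.

**Theorem 1.3.** *Fix $\varepsilon>0$, and consider randomized algorithms that make polynomially many value queries.*

1. *For $T\in(0,1]$, no such algorithm finds a point of $T\mathcal P$ with ratio $\alpha(T)+\min\{T^6/4,\,0.01\}+\varepsilon$, even when $\mathcal P$ is a partition matroid polytope.*
2. *For rational $d\in(0,1)$, no such algorithm has ratio $\beta(d)+\varepsilon$ for monotone objectives, even under a cardinality bound of $dn$.*

The optimal stopping time trade-off is therefore

$$T-T^2+T^3-\tfrac54T^4+\tfrac74T^5+O(T^6).$$

For comparison, the coefficient of $T^3$ is $1/2$ in $Te^{-T}$ and $3/4$ in $4T/(2+T)^2$. We do not close the remaining gap.

For monotone objectives no gap remains. The optimal ratio is $\beta(d)$, attained by [14] for $d\le1/2$ and by Theorem 1.2 for $d\ge 1/2$. In view of [12, 15], we claim no novelty for the second part of Theorem 1.3, and we prove it only for completeness.

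#### 1.1.2 Main Applications

Theorem 1.1 replaces the factor $be^{-b}$ in the contention resolution theorem of [14] by $\alpha(b)$. Theorem 1.2 gives the ratio $\beta(d)-\varepsilon$ for every matroid whose polytope has density at least $d\ge 1/2$. Both applications appear in Section 4. Table 1 lists some values.

Table 1: Ratios, up to an additive $\varepsilon$.

| Setting | This Paper | Ratio of [14] | Best Previous Bound | Hardness |
|---|---|---|---|---|
| Non-monotone, $T=1/4$ | 0.1994 | 0.1947 | 0.1975 | 0.1996 |
| Non-monotone, $T=1/2$ | 0.3284 | 0.3032 | 0.3200 | 0.3293 |
| Non-monotone, $T=3/4$ | 0.4122 | 0.3542 | 0.3966 | 0.4167 |
| Non-monotone, $T=9/10$ | 0.4466 | 0.3659 | 0.4280 | 0.4536 |
| Monotone, $d=2/3$ | 0.8284 | 0.8075 | 0.8075 | matching |
| Monotone, $d=3/4$ | 0.8660 | 0.8425 | 0.8425 | matching |

#### 1.1.3 Techniques and Their Sources

The algorithm maintains a point $x\in\mathcal P$ and outputs its image under a fixed coordinate-wise map. This is the upper-linearization framework of Pedramfar and Aggarwal [19], combined with online gradient ascent [21].

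The map $x/(x+c)$ and its analysis along two ordered chains are due to Aggarwal and Lu [2]. The chains go back to the double greedy algorithm [6].

The closest work to Theorem 1.1 is that of Aggarwal and Du [1]. From it we take the separate exponential treatment of small coordinates, the averaging over time, the use of gradients at the chain points, and the use of greedy affine lower bounds. At $T=1$ our map is theirs. Their weights are specific to $T=1$, and they satisfy sign conditions that are checked in exact arithmetic. Our analysis uses one pair of polynomials for all $T\le1$, and it can be checked by hand. The hard instance for Theorem 1.3(1) reweights the test functions of [1, Theorem 3.4]; see also [2, 13, 18].

The three coefficients in Lemma 3.11 are known from unbalanced analyses of double greedy, both without constraints [17, 4] and under a cardinality constraint [5]. We obtain them from an affine map that does not depend on $f$, which makes them available for every dense polytope.

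## 2 Preliminaries

The function $f$ is accessed through a value oracle. Real arithmetic and uniform sampling have unit cost. As in [14], we discard elements that are infeasible on their own. Then $M=\max\{f(\varnothing),\max_e f(\{e\})\}$ satisfies $M\le f(OPT)$ and $0\le f\le nM$. We assume $M>0$, since otherwise $f$ is identically zero.

The derivative $\partial_eF(x)$ does not depend on $x_e$, and all second partial derivatives of $F$ are non-positive. Hence $\nabla F$ is non-increasing, and

$$F(y)\le F(x)+\nabla F(x)\cdot(y-x)\qquad\text{whenever }x\le y. \tag{1}$$

We write $x\vee y$ for the coordinate-wise maximum, and $z_+=\max\{z,0\}$. The following is the standard greedy description of the Lovász extension.

**Observation 2.1.** *Let $H$ be the multilinear extension of a non-negative submodular function $h$, and let $z$ be a point of its cube. There is an affine function $\ell$, with $\ell\le H$ on the cube, such that $\ell(z)\ge(1-\max_jz_j)H(\mathbf 0)$ and $\ell(z)\ge(\min_jz_j)H(\mathbf 1)$.*

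*Proof.* Number the elements so that $z_1\ge\dots\ge z_m$, and let $\ell(w)=h(\varnothing)+\sum_jw_j[h([j])-h([j-1])]$. Submodularity gives $\ell\le H$ at the vertices, and taking expectations extends this to the cube. With $z_0=1$ and $z_{m+1}=0$, we have $\ell(z)=\sum_{j=0}^m(z_j-z_{j+1})h([j])$. All terms of this sum are non-negative. □

Fix $f$ and a point $x$, and let $A$ and $B$ be quantities that may depend on $o\in\{0,1\}^{\mathcal N}$. We write $A\preceq B$ if there is a vector $g$, *independent of $o$*, such that

$$A\le B+g\cdot(o-x)\qquad\text{for every }o\in\{0,1\}^{\mathcal N}.$$

We call $g$ the *witness*. Such relations can be chained, added and integrated with non-negative weights, and their witnesses combine in the same way. Every affine function $\ell$ with coefficients independent of $o$ satisfies both $\ell(o)\preceq\ell(x)$ and $\ell(x)\preceq\ell(o)$. This is our only source of non-zero witnesses.

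A witness is *samplable* if each coordinate $g_e$ is a sum of $O(1)$ terms $\lambda\,\partial_eF(z)$, each possibly integrated over one or two parameters in $[0,1]$. Here $z$ and $\lambda=O(1)$ must be efficiently computable from $x$ and the parameters. Sampling the parameters and the sets $R(z)$ then gives an unbiased estimate $\hat g$ with $|\hat g_e|\le CnM$, for an absolute constant $C\ge1$.

## 3 The Unified Algorithm

The algorithm is given a map $\phi$, together with a samplable witness $g(x)$ for the relation

$$\gamma\cdot F(o)\preceq F(\phi(x)) \tag{2}$$

at every $x\in\mathcal P$. Sections 3.1 and 3.2 supply these for the two theorems.

**Algorithm 1: Mapped Gradient Ascent$(f,\mathcal P,\phi,g,\varepsilon)$**

1. Set $\Theta=Cn^{3/2}M$, $\eta=\varepsilon M/(3\Theta^2)$, $\xi=\eta^2\Theta^2$, $N=\lceil n/(\eta\varepsilon M)\rceil$ and $x^{(1)}=\mathbf 0$.
2. For $i=1,\dots,N$:
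   - Set $w\leftarrow x^{(i)}+\eta\,\hat g(x^{(i)})$ and $x\leftarrow x^{(i)}$.
   - While some $z\in\mathcal P$ has $(w-x)\cdot(z-x)>\xi$, set $x\leftarrow x+(\xi/n)(z-x)$.
   - Set $x^{(i+1)}\leftarrow x$.
3. Return $\phi(x^{(i)})$ for a uniformly random $i\in[N]$.

**Lemma 3.1.** *Algorithm 1 runs in polynomial time, and its output $y\in\phi(\mathcal P)$ satisfies $\mathbb E[F(y)]\ge(\gamma-\varepsilon)f(OPT)$.*

*Proof.* Each step of the inner loop takes one linear optimization, keeps $x$ in $\mathcal P$, and decreases $\|w-x\|^2$ by at least $\xi^2/n$. Initially $\|w-x\|^2\le\xi$, so the loop makes at most $n/\xi$ steps.

Let $o=\mathbf 1_{OPT}$. The stopping rule of the loop, applied with $z=o$, gives

$$\|x^{(i+1)}-o\|^2\le\|w-o\|^2+2\xi\le\|x^{(i)}-o\|^2-2\eta\,\hat g(x^{(i)})\cdot(o-x^{(i)})+3\xi .$$

Summing over $i$ shows that the average of $\hat g(x^{(i)})\cdot(o-x^{(i)})$ is at most $n/(2\eta N)+3\xi/(2\eta)\le\varepsilon M$. Now take expectations and apply (2). □

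Both analyses use the next lemma. Given $p\in[0,1)^m$, define the lower and upper chains

$$v^j=(p_1,\dots,p_j,0,\dots,0),\qquad u^j=(p_1,\dots,p_j,1,\dots,1).$$

Every multilinear function $G$ satisfies

$$G(v^j)-G(v^{j-1})=p_j\,\partial_jG(v^j),\qquad G(u^j)-G(u^{j-1})=-(1-p_j)\,\partial_jG(u^j). \tag{3}$$

The case $\Lambda=G$ of the lemma is the chain comparison of [2].

**Lemma 3.2.** *Let $G$ and $\Lambda$ be multilinear extensions of submodular functions on $[m]$, and suppose that $D=\Lambda-G$ is non-increasing. For every $o\in\{0,1\}^m$,*

$$\Lambda(o)\le\Lambda(p)+\sum_j\big[o_j(1-p_j)\partial_jG(v^j)-(1-o_j)p_j\partial_jG(u^j)\big]+\sum_j\frac{p_j}{1-p_j}\big[D(u^j)-D(u^{j-1})\big].$$

*Every term of the last sum is non-negative.*

*Proof.* The last claim holds because $u^j\le u^{j-1}$. Let $o^j=(p_1,\dots,p_j,o_{j+1},\dots,o_m)$, so that $v^j\le o^j\le u^j$. If $o_j=1$, then

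$$\Lambda(o^{j-1})-\Lambda(o^j)=(1-p_j)\partial_j\Lambda(o^j)\le(1-p_j)\partial_jG(v^j).$$

If $o_j=0$, then

$$\Lambda(o^{j-1})-\Lambda(o^j)=-p_j\partial_j\Lambda(o^j)\le-p_j\partial_jG(u^j)-p_j\partial_jD(u^j).$$

Apply (3) to $D$, and sum over $j$. □

### 3.1 Analysis for Non-Monotone $f$

In this subsection we prove Theorem 1.1. Define $t\in(0,(\sqrt3-1)/2]$ by $T=2t(1+t)$, so that $\alpha(T)=2t(1-t)$. Let

$$c=\frac{1-t}{2t},\qquad \sigma=\frac1{4(1+c)},\qquad \Gamma=\frac1{\alpha(T)} .$$

Direct substitution gives

$$\Gamma=1+c+\frac1{4c},\quad T\sigma=t^2,\quad Tc=1-t^2,\quad T\Gamma=1+\frac1c,\quad T(1+c)=c\,\Gamma T^2=(1+t)^2. \tag{4}$$

Moreover, $c\ge\sqrt3/2$ and $t^2\le\sigma\le1-\sqrt3/2$. Since $1/2<c<1/T$, the first identity also shows that $\alpha(T)>4T/(2+T)^2$.

Fix $x\in\mathcal P$. Let $\mathcal S=\{e:x_e\le\sigma\}$ be the set of *small* elements, and let $\mathcal L=\mathcal N\setminus\mathcal S$ be the set of *large* ones. For a time $\tau\in[0,1]$, define

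$$a_e(\tau)=1-\exp(-T\tau x_e)\quad(e\in\mathcal S),\qquad p_j=\frac{x_j}{x_j+c}\quad(j\in\mathcal L),\qquad \phi(x)=(a(1),p).$$

**Lemma 3.3.** *$\phi(x)\in T\mathcal P$.*

*Proof.* We have $a_e(1)\le Tx_e$ and $p_j\le x_j/(\sigma+c)=Tx_j$. □

Number the large elements $1,\dots,m$ in non-increasing order of $q_j=\max\{x_j,1-x_j\}$. For $q\in[1/2,1]$, let $u(q)=u^j$, where $j$ is the number of indices $i$ with $q_i>q$. For $Y\in[0,1]^{\mathcal L}$, define

$$G_Y(\tau)=F(a(\tau),Y),\qquad \Lambda_Y(\tau)=F(a(\tau)\vee o_{\mathcal S},Y),\qquad D_Y=\Lambda_Y-G_Y .$$

We write $\Lambda_o$ and $G_o$ when $Y=o_{\mathcal L}$. Thus $\Lambda_o(0)=F(o)$ and $G_p(1)=F(\phi(x))$. By submodularity, $D_Y$ is non-increasing in $Y$.

In what follows, primes on functions of $\tau$ denote derivatives in $\tau$. Integrals in $\tau$ range over $[0,1]$, and integrals in $q$ range over $[1/2,1]$. Let

$$Q=\Gamma G_p-c\,G_{\mathbf 0}-\frac1c\int(2q-1)G_{u(q)}\,dq .$$

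The next lemma gives two upper bounds on $\Lambda_o$. The first removes the small elements of $o$ before the large coordinates are processed, and the second removes them afterwards.

**Lemma 3.4.** *At every time $\tau$,*

$$\Lambda_o\preceq Q+D_{\mathbf 0}, \tag{5}$$

$$\Lambda_o\preceq Q+\Big(1+\frac1{2c}\Big)D_p+\frac1c\int D_{u(q)}\,dq-\frac1cD_{\mathbf 1}. \tag{6}$$

*Proof.* Let $h$ be a polynomial and $\psi$ an arbitrary function. Writing $h(q_j)=h(1/2)+\int_{1/2}^{q_j}h'(q)\,dq$ and telescoping gives

$$\sum_jh(q_j)[\psi(u^j)-\psi(u^{j-1})]=h(\tfrac12)\psi(p)-h(1)\psi(\mathbf 1)+\int h'(q)\psi(u(q))\,dq. \tag{7}$$

Apply Lemma 3.2 to $Y\mapsto G_Y$ and $Y\mapsto\Lambda_Y$. The first sum there is affine in $o$, so under $\preceq$ we may replace $o$ by $x$ in it. We have $x_j(1-p_j)=cp_j$ and $(1-x_j)p_j=q_j(1-q_j)(1-p_j)/c$. By (3), and by (7) with $h(q)=q(1-q)$, this sum becomes

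$$c(G_p-G_{\mathbf 0})+\frac1{4c}G_p-\frac1c\int(2q-1)G_{u(q)}\,dq=Q-G_p .$$

In the second sum, $p_j/(1-p_j)=x_j/c\le q_j/c$. Applying (7) with $h(q)=q$ now proves (6).

The same argument with $G$ in place of $\Lambda$ gives $G_o\preceq Q$. Since $\Lambda_o-G_o\le D_{\mathbf 0}$, this proves (5). □

We next collect the properties of the path $a(\tau)$ and of the point $Y=\mathbf 1$.

**Lemma 3.5.** *The following hold at every time $\tau$.*

- *(a) $D_Y\preceq G_Y'/T$ for every $Y$ that does not depend on $o$.*
- *(b) $G_Y'$ and $\Lambda_Y'$ are non-increasing in $Y$.*
- *(c) $G_Y''\le t^4G_{\mathbf 1}$ and $\Lambda_Y''\le t^4\Lambda_{\mathbf 1}$.*
- *(d) $\Lambda_{\mathbf 1}(\tau)\ge(1-t^2\tau)\Lambda_{\mathbf 1}(0)$.*
- *(e) $(1-\sigma)G_{\mathbf 1}\preceq\Lambda_{\mathbf 1}$.*
- *(f) $\int(2q-1)G_{u(q)}\,dq\ge\sigma G_{\mathbf 1}$.*

*Proof.* Let $b$ denote either of the paths $a$ and $a\vee o_{\mathcal S}$. In both cases, $b_e'=Tx_e(1-b_e)\ge0$ and $b_e''=-(Tx_e)^2(1-b_e)$. Since $\nabla F$ is non-increasing, (b) follows.

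By (1), $D_Y\le\sum_{e\in\mathcal S}o_e(1-a_e)\partial_eF(a,Y)$. Replacing $o$ by $x$ gives (a).

For $z\in[0,1]^{\mathcal S}$, apply (1) to the increments $z_e(1-b_e)$. The non-negativity of $F$ yields

$$-\sum_{e\in\mathcal S}z_e(1-b_e)\,\partial_eF(b,\mathbf 1)\le F(b,\mathbf 1). \tag{8}$$

Taking $z_e=x_e/\sigma$ gives $\Lambda_{\mathbf 1}'\ge-t^2\Lambda_{\mathbf 1}$, which implies (d). The Hessian of $F$ is entrywise non-positive, and so

$$\frac{d^2}{d\tau^2}F(b,Y)\le\sum_eb_e''\,\partial_eF(b,Y)\le\sum_eb_e''\,\partial_eF(b,\mathbf 1).$$

Now (8) with $z_e=(x_e/\sigma)^2$ gives (c).

For (e), apply Observation 2.1 to the function $A\mapsto F(a\vee\mathbf 1_A,\mathbf 1)$ on $\mathcal S$, at the point $x_{\mathcal S}$. This gives $(1-\sigma)G_{\mathbf 1}\le\ell(x_{\mathcal S})\preceq\ell(o_{\mathcal S})\le\Lambda_{\mathbf 1}$.

For (f), draw $q$ with density $4(2q-1)$, and let $z=\mathbb E[u(q)]$. Then

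$$1-z_j=(1-p_j)(2q_j-1)^2=\frac{c(2x_j-1)^2}{c+x_j}\le\frac c{1+c},$$

because $c+x_j-(1+c)(2x_j-1)^2=4(1+c)(1-x_j)(x_j-\sigma)\ge0$. Hence $z_j\ge4\sigma$ for every $j$. Observation 2.1, applied to $Y\mapsto G_Y$ at $z$, gives $\mathbb E[G_{u(q)}]\ge\ell(z)\ge4\sigma G_{\mathbf 1}$. □

We will average (5) and (6) over time. The weights are built from two polynomials that do not depend on $T$:

$$\kappa(\tau)=\frac\tau8-\frac{\tau^3}5+\frac{3\tau^4}{40},\qquad \delta(\tau)=\frac3{250}\,\tau(1-\tau)(7-6\tau).$$

Both vanish at $0$ and $1$, and both are non-negative in between. The function $\kappa$ is concave, with $\kappa'(0)=1/8$ and $\kappa'(1)=-7/40$. The ratio $\delta/\tau$ decreases from $0.084$ to $0$. Finally, $\int(\kappa+\delta)\,d\tau=0.0355$. Define

$$W=\tau+\kappa'-T\kappa-\delta,\qquad \zeta=Tc\,(1-W),\qquad \rho=1-\zeta-\delta'-T\kappa',\qquad X(\tau)=\int_0^\tau(1-W).$$

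The following lemma is elementary, and its proof is deferred to Appendix A.

**Lemma 3.6.** *For all $T\in(0,1]$ and $\tau\in[0,1]$:*

- *(a) $1-W\ge7/40$.*
- *(b) $\rho\ge\rho+\kappa''\ge0$.*
- *(c) $(1+t)\sqrt X\le\sqrt\tau+\sqrt\delta$.*

Let $\mu_1$ be the measure with density $\zeta$. Let $\mu_2$ be the measure with density $\rho+\kappa''$, an atom of mass $1/8$ at $0$, and an atom of mass $7/40$ at $1$. Both measures are non-negative by Lemma 3.6.

We have $\zeta+\rho+\kappa''=W'$, $W(0)=1/8$ and $W(1)=33/40$. Hence $W$ is non-decreasing, and $\mu=\mu_1+\mu_2$ is a probability measure. For smooth $\psi$, integration by parts gives

$$\int\psi\,d\mu=\psi(1)-\int W\psi'\,d\tau=\psi(0)+\int(1-W)\psi'\,d\tau, \tag{9}$$

$$\int\psi\,d\mu_2=\int(\rho\psi-\kappa'\psi')\,d\tau=\int(\rho\psi+\kappa\psi'')\,d\tau. \tag{10}$$

To state the result of the averaging, let

$$V=\frac{\tau-\delta}T-cX,\qquad B=\Big(1+\frac1{2c}\Big)V-\Gamma(\tau-X),\qquad B_q=\frac{V-(2q-1)X}c,$$

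and define

$$J=\int\Big[B'G_p'+\int B_q'\,G_{u(q)}'\,dq\Big]d\tau-\Gamma t^4\int\delta\,G_{\mathbf 1}\,d\tau,$$

$$K=\Lambda_{\mathbf 1}(0)-\int\Lambda_{\mathbf 1}\,d\mu-\frac1c\int D_{\mathbf 1}\,d\mu_2-\frac\sigma cG_{\mathbf 1}(0)+\Gamma t^4\int(T\kappa\Lambda_{\mathbf 1}+\delta\,G_{\mathbf 1})\,d\tau .$$

**Lemma 3.7.** *$F(o)\preceq\Gamma F(\phi(x))+J+K$.*

*Proof.* By Lemma 3.5(b), $\Lambda_o-\Lambda_{\mathbf 1}$ is non-decreasing in $\tau$. Therefore,

$$F(o)\le\int\Lambda_o\,d\mu+\Lambda_{\mathbf 1}(0)-\int\Lambda_{\mathbf 1}\,d\mu .$$

Bound $\int\Lambda_o\,d\mu_1$ using (5), and $\int\Lambda_o\,d\mu_2$ using (6). Besides $-\frac1c\int D_{\mathbf 1}\,d\mu_2$, this produces three kinds of terms.

First, by (9), Lemma 3.5(f) and $G_{\mathbf 0}(0)\ge0$,

$$\int Q\,d\mu\le\Gamma G_p(1)-\frac\sigma cG_{\mathbf 1}(0)-\int\Big[\Gamma WG_p'+c(1-W)G_{\mathbf 0}'+\frac{1-W}c\int(2q-1)G_{u(q)}'\,dq\Big]d\tau .$$

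Second, Lemma 3.5(a) gives $\int D_{\mathbf 0}\,d\mu_1\preceq\int c(1-W)G_{\mathbf 0}'\,d\tau$. This cancels the term involving $G'_{\mathbf 0}$ above.

Third, let $Y$ be $p$ or $u(q)$. By (10), Lemma 3.5(a,c) and the identity $\rho/T+\kappa'=V'$,

$$\int D_Y\,d\mu_2=\int(\rho D_Y+\kappa'G_Y'+\kappa\Lambda_Y'')\,d\tau\preceq\int(V'G_Y'+t^4\kappa\Lambda_{\mathbf 1})\,d\tau .$$

These points $Y$ have total weight $1+1/c=T\Gamma$ in (6). Adding up the three kinds of terms proves the lemma. □

It remains to show that $J$ and $K$ can be discarded.

**Lemma 3.8.** *$J\le0$.*

*Proof.* We first establish three facts about the coefficients. By (4),

$$B+\int B_q\,dq=T\Gamma V-\Gamma\tau+(1+c)X=-\Gamma\delta. \tag{11}$$

Next, let $\tau>0$ and $\Xi=(1+t)^2X$. Lemma 3.6(c) and $\delta\le\tau$ give $(\sqrt\Xi-\sqrt\delta)^2\le\tau$. Hence $T(X-V)=\Xi+\delta-\tau\le2\sqrt{\Xi\delta}$, and

$$\int(-B_q)_+\,dq\le\frac{(X-V)_+^2}{4cX}\le\frac{(1+t)^2\delta}{cT^2}=\Gamma\delta .$$

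Adding this to (11) yields

$$B+\int(B_q)_+\,dq\le0. \tag{12}$$

This also holds at $\tau=0$, where $B$ and $B_q$ vanish.

Third, $(B_q)_+$ is non-decreasing in $\tau$. Indeed, $X/\tau$ is positive and non-increasing, and $1-\delta/\tau$ is positive and non-decreasing. Thus $V/X$ is non-decreasing, and so is $(B_q)_+=\frac Xc\,(V/X-2q+1)_+$.

Now let $n_Y(\tau)=G_Y'(\tau)-t^4\int_0^\tau G_{\mathbf 1}$. By (11) and integration by parts,

$$J=\int\Big[B'n_p+\int B_q'\,n_{u(q)}\,dq\Big]d\tau .$$

By Lemma 3.5(b,c), each $n_Y$ is non-increasing in $\tau$, and $n_{u(q)}\le n_p$. Adding a common constant to all these functions does not change the last expression, by (11) and $\delta(1)=0$. We may therefore assume that they are non-negative.

For $\lambda>0$, let $\tau_\lambda$ and $\tau_{\lambda,q}$ be the lengths of the initial intervals on which $n_p>\lambda$ and $n_{u(q)}>\lambda$, respectively. Then $\tau_{\lambda,q}\le\tau_\lambda$. Writing each function as an integral over its level sets, and using the third fact and (12), we get

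$$J=\int_0^\infty\Big[B(\tau_\lambda)+\int B_q(\tau_{\lambda,q})\,dq\Big]d\lambda\le\int_0^\infty\Big[B(\tau_\lambda)+\int\big(B_q(\tau_\lambda)\big)_+\,dq\Big]d\lambda\le0 .\qquad\square$$

**Lemma 3.9.** *$K\preceq0$.*

*Proof.* Let $\sigma_0=\min\{\sigma,1/8\}$, and obtain $\tilde\mu_2\ge0$ from $\mu_2$ by removing mass $\sigma_0$ from the atom at $0$. For the removed part,

$$-\frac{\sigma_0}cD_{\mathbf 1}(0)-\frac\sigma cG_{\mathbf 1}(0)\le-\frac{\sigma_0}c\Lambda_{\mathbf 1}(0).$$

Bound every remaining occurrence of $G_{\mathbf 1}$ in $K$ using Lemma 3.5(e). Since $T\le1$ and $\Lambda_{\mathbf 1}\ge0$, this gives

$$K\preceq\Big(1-\frac{\sigma_0}c\Big)\Lambda_{\mathbf 1}(0)-\int\Lambda_{\mathbf 1}\,d\nu,$$

where

$$\nu=\mu-\frac\sigma{c(1-\sigma)}\,\tilde\mu_2-\omega\,d\tau,\qquad \omega=\frac{\Gamma t^4(\kappa+\delta)}{1-\sigma}.$$

The measure $\nu$ is non-negative. Indeed, $\sigma\le c(1-\sigma)$, and the bounds $\Gamma t^4<0.04$ and $\kappa+\delta<0.21$ give $\omega<0.01<\zeta$. By Lemma 3.5(d), it therefore suffices to show that

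$$\theta=1-\frac{\sigma_0}c-\int(1-t^2\tau)\,d\nu$$

is non-positive.

Let $I=\int\tau\,d\mu=X(1)$, and note that $I\ge1/2$. The measure $\tilde\mu_2$ has total mass $1-TcI-\sigma_0$, of which $7/40$ lies at $\tau=1$. Hence,

$$\theta\le-\frac{\sigma_0}c+t^2I+\frac\sigma{c(1-\sigma)}\Big(1-TcI-\sigma_0-\frac{7t^2}{40}\Big)+\frac{0.0355\,\Gamma t^4}{1-\sigma}.$$

Multiplying by $c(1-\sigma)$ and using (4), we obtain

$$c(1-\sigma)\theta\le\sigma-\sigma_0-\sigma^2\Big[(1-t^2)I+\frac{7T}{40}-0.0355(1+t)^2\Big]\le\sigma-\sigma_0-\sigma^2\Big[0.366+\frac{7T}{40}\Big].$$

If $\sigma\le1/8$, the right-hand side is negative. Otherwise $T>8/9$, so the last bracket exceeds $1/2$. In that case $(1-\sigma)^2\ge3/4$ gives $\sigma-1/8\le\sigma^2/2$, and again $\theta\le0$. □

**Corollary 3.10.** *$\alpha(T)\cdot F(o)\preceq F(\phi(x))$, with a samplable witness.*

*Proof.* The relation follows from Lemmata 3.7, 3.8 and 3.9. Its witness is $\alpha(T)\cdot g$, where $g$ is collected from those proofs as follows. For $j\in\mathcal L$,

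$$g_j=\int\big[(1-p_j)\partial_jF(a,v^j)+p_j\partial_jF(a,u^j)\big]\,d\mu .$$

For $e\in\mathcal S$, let $A_e$ be the set of small elements preceding $e$ in non-increasing order of $x$. Then

$$\begin{aligned}g_e={}&\int(1-a_e)\Big[\zeta\,\partial_eF(a,\mathbf 0)+\rho\Big(1+\frac1{2c}\Big)\partial_eF(a,p)+\frac\rho c\int\partial_eF(a,u(q))\,dq\Big]d\tau\\&-\frac1{1-\sigma}\int(1-a_e)\,\partial_eF(a\vee\mathbf 1_{A_e},\mathbf 1)\,\Big(\frac{d\tilde\mu_2}c+\Gamma t^4\delta\,d\tau\Big).\end{aligned}$$

All densities and atoms in these formulas are explicit and bounded by an absolute constant. □

Combining Corollary 3.10 with Lemmata 3.1 and 3.3 proves Theorem 1.1.

### 3.2 Analysis for Monotone $f$

In this subsection we prove Theorem 1.2. If $d=1$, the point $\mathbf 1$ is optimal, so assume $1/2\le d<1$. Let

$$s=\frac{\sqrt{1-d}}{\sqrt d+\sqrt{1-d}},\qquad \phi(x)=(1-s)^2\cd\mathbf 1+2s(1-s)\cdot x .$$

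Then $\beta(d)=1-s^2$ and $(1-s)^2=[1-2s(1-s)]\,d$. Thus $\phi(x)$ is a convex combination of $x$ and $d\cdot\mathbf 1$, and it belongs to $\mathcal P$.

**Lemma 3.11.** *With a samplable witness,*

$$2s(1-s)F(o)+s^2F(\mathbf 0)+(1-s)^2F(\mathbf 1)\preceq F(\phi(x)).$$

*Proof.* Order $\mathcal N$ arbitrarily, and let $p=\phi(x)$. Put $\Delta_j^+=\partial_jF(v^j)$ and $\Delta_j^-=-\partial_jF(u^j)$. Submodularity gives $\Delta_j^++\Delta_j^-\ge0$. By Lemma 3.2 with $\Lambda=G=F$,

$$F(o)\preceq F(p)+\sum_j\big[x_j(1-p_j)\Delta_j^++(1-x_j)p_j\Delta_j^-\big],$$

with witness $g_j=(1-p_j)\Delta_j^+-p_j\Delta_j^-$.

Substituting $2s(1-s)x_j=p_j-(1-s)^2$ verifies the identity

$$\begin{aligned}&s^2p_j\Delta_j^++(1-s)^2(1-p_j)\Delta_j^--2s(1-s)\big[x_j(1-p_j)\Delta_j^++(1-x_j)p_j\Delta_j^-\big]\\&\qquad=(p_j+s-1)^2(\Delta_j^++\Delta_j^-).\end{aligned}$$

The right-hand side is non-negative. Summing over $j$ and telescoping by (3), we get

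$$2s(1-s)F(o)\preceq2s(1-s)F(p)+s^2[F(p)-F(\mathbf 0)]+(1-s)^2[F(p)-F(\mathbf 1)].$$

The coefficients of $F(p)$ add up to $1$. □

For monotone $f$ we have $F(\mathbf 1)\ge F(o)$. Lemma 3.11 therefore gives (2) with $\gamma=1-s^2=\beta(d)$.

**Lemma 3.12.** *$\beta(d)>1-(1-d)^{1/d}$ for every $d\in(1/2,1)$.*

*Proof.* Let $z=\sqrt{d/(1-d)}>1$. The claim is equivalent to

$$\ln\Big(1+\frac{2z}{1+z^2}\Big)>\frac{\ln(1+z^2)}{z^2}.$$

Since $\ln(1+w)\ge w\ln2$ on $[0,1]$, it suffices to show that $2\ln2\cdot z^3/(1+z^2)>\ln(1+z^2)$. The two sides agree at $z=1$. For $z\ge1$, the ratio of their derivatives is $\ln2\cdot z(3+z^2)/(1+z^2)\ge2\ln2>1$. □

Lemmata 3.1, 3.11 and 3.12 together prove Theorem 1.2.

## 4 Applications

### 4.1 Contention Resolution

Suppose that $\mathcal P$ has an efficient monotone $(b,\gamma)$-balanced contention resolution scheme. Chekuri, Vondrák and Zenklusen [8] show that, for any non-negative submodular $f$, every $y\in b\mathcal P$ can then be rounded to a feasible set of expected value at least $\gamma F(y)$. Taking $T=b$ in Theorem 1.1 strengthens the non-monotone part of [14, Theorem 1.4].

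**Corollary 4.1.** *Such a scheme yields a $(\gamma\,\alpha(b)-\varepsilon)$-approximation for non-negative submodular objectives.*

For example, [14] gives a $(b,e^{-b})$-balanced scheme for independent sets in interval graphs, and derives from it the ratio $1/(2e)<0.184$. With $b=0.6$, the same scheme now yields $0.201$.

### 4.2 Dense Matroids

Pipage rounding converts a point $y$ of a matroid polytope into an independent set of expected value at least $F(y)$ [7, 20]. Theorem 1.2 thus has the following consequence.

**Corollary 4.2.** *Monotone submodular maximization has a $(\beta(d)-\varepsilon)$-approximation over every matroid whose polytope contains $d\cdot\mathbf 1$, where $d\ge1/2$.*

This covers cardinality bounds of $dn$, where it improves the algorithm of [15] for $d\in(1/2,1)$. It also covers partition matroids that allow a fraction $d$ of each part, where it improves [14, Lemma 4.5] in the same range.

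## Appendix

## A Proof of Lemma 3.6

The following expansions are exact:

$$\kappa'=0.125-0.6\tau^2+0.3\tau^3,\qquad \kappa''=-1.2\tau+0.9\tau^2,\qquad \delta=0.084\tau-0.156\tau^2+0.072\tau^3 .$$

**Part (a).** We have $1-W\ge U$, where

$$U=1-\tau-\kappa'=0.875-\tau+0.6\tau^2-0.3\tau^3 .$$

The polynomial $U$ decreases from $0.875$ to $0.175$ on $[0,1]$.

**Part (b).** The first inequality holds because $\kappa''\le0$. For the second, the definitions give

$$\rho+\kappa''=\kappa''+\tau+\kappa'-\delta-\delta'-T(\kappa+\kappa')+t^2(1-W).$$

Since $t^2-T/6+1/24=\frac23(t-\frac14)^2\ge0$ and $1-W\ge U>0$, this is at least

$$0.041+0.028\tau+0.24\tau^2+0.228\tau^3-T(\kappa+\kappa')+\Big(\frac T6-\frac1{24}\Big)U .$$

The last expression is affine in $T$, so it suffices to check the two endpoints. At $T=0$ it is at least $0.041-0.875/24>0$. At $T=1$ it equals

$$(0.025375-0.222\tau+0.915\tau^2)+\tau^3(0.0905-0.075\tau).$$

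The quadratic has a negative discriminant, and the second summand is non-negative.

**Part (c).** The claim is trivial at $\tau=0$, so let $\tau>0$ and put $z=1-\tau$. Using $T\le1$,

$$\begin{aligned}\frac X\tau&\le1-\frac\tau2-\frac\kappa\tau+\frac1\tau\int_0^\tau(\kappa+\delta)\\&=0.875-0.3955\tau+0.148\tau^2-0.107\tau^3+0.015\tau^4\\&=0.5355+0.3605z-0.083z^2+0.047z^3+0.015z^4\\&\le0.5355+0.3605z-0.021z^2 .\end{aligned}$$

As $(1+t)^2\le1+\sqrt3/2<28/15$, it follows that

$$(1+t)^2X/\tau\le1+0.673z-0.039z^2 .$$

We need the right-hand side to be at most $(1+\sqrt{\delta/\tau})^2$, where $\delta/\tau=0.012z+0.072z^2$. Equivalently, we need

$$z(0.661-0.111z)\le2\sqrt{0.012z+0.072z^2}.$$

The square of the left-hand side is at most $z(0.437z-0.134z^2)$. It therefore suffices that $0.048-0.149z+0.134z^2\ge0$, and this quadratic also has a negative discriminant. □

## B Proof of Theorem 1.3

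We use Vondrák's symmetry gap construction. Let $h$ be a non-negative submodular function on a set $E$ that is invariant under a permutation group $\mathcal G$. Let $H$ be its multilinear extension, and let $\bar z$ be the average of a vector $z$ under $\mathcal G$.

**Theorem B.1** (Vondrák [20, Section 3]). *For every $\varepsilon>0$ there are $\varepsilon'>0$ and a continuous function $\hat H:[0,1]^E\to\mathbb R^+$ with the following properties.*

- *$|\hat H-H|\le\varepsilon$ everywhere.*
- *$\hat H(z)=\hat H(\bar z)$ whenever $\|z-\bar z\|\le\varepsilon'$.*
- *For every partition of a ground set into equal classes $(\mathcal N_j)_{j\in E}$, the function $A\mapsto\hat H(z(A))$ is submodular, where $z_j(A)=|A\cap\mathcal N_j|/|\mathcal N_j|$. It is monotone if $h$ is.*

The usual consequence of this theorem extends to scaled polytopes.

**Lemma B.2.** *Let $\mathcal P_0\subseteq[0,1]^E$ be a partition matroid polytope whose parts are invariant under $\mathcal G$, and let $\mathbf 1_O\in\mathcal P_0$. With polynomially many value queries, no algorithm for finding a point of $T\mathcal P$ has a ratio exceeding*

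$$\max\{H(z):z=\bar z\in T\mathcal P_0\}\,/\,h(O)$$

*by a positive constant. Here $\mathcal P$ ranges over the polytopes obtained from $\mathcal P_0$ by multiplying all part sizes and capacities by a common integer. If $h$ is monotone, the same holds for monotone objectives.*

*Proof.* Take the ground set $[m]\times E$. Draw $\pi_1,\dots,\pi_m\in\mathcal G$ uniformly and independently, and put $\mathcal N_j=\{(i,\pi_i(j)):i\in[m]\}$. Let $f(A)=\hat H(z(A))$. The set $\bigcup_{j\in O}\mathcal N_j$ is feasible, and has value at least $h(O)-\varepsilon$.

For a fixed set $A$, the vector $z(A)$ is an average of $m$ independent bounded vectors. Its mean is $\overline{z(A)}$, which does not depend on the permutations. By Hoeffding's inequality, $f(A)=\hat H(\overline{z(A)})$ with probability $1-e^{-\Omega(m)}$.

With probability $1-o(1)$, the algorithm therefore behaves as it does on the function $A\mapsto\hat H(\overline{z(A)})$. In that run, its output $y$ is independent of the permutations. Consequently, $z(R(y))$ concentrates around the vector of orbit averages of $y$, which is a symmetric point of $T\mathcal P_0$. The expected value of the output is thus at most the stated maximum of $H$, plus $\varepsilon+o(1)$. □

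### B.1 Non-Monotone Objectives

Let $t$ be as in Section 3.1, and write $\alpha=\alpha(T)$. Define

$$\Delta=T\Big(1-\frac T2\Big)-\alpha=2t^2(1-2t-t^2),$$

$$\lambda_1=Tt,\qquad\lambda_2=1-2t,\qquad\lambda_3=\frac{\lambda_2(1-t^2)-t\Delta}T .$$

Since $0\le\Delta\le2t^2\lambda_2$, all three weights are positive. Let $\Sigma$ be their sum. On $2k+2$ elements, consider the multilinear function

$$H=\lambda_1(w_1+w_2-2w_1w_2)+\lambda_2(1-w_1w_2)\frac1k\sum_{i=1}^kr_i+\lambda_3\sum_{i=1}^kb_i(1-r_i).$$

It is non-negative, and its second derivatives are non-positive. It is invariant under swapping $w_1$ with $w_2$, and under permuting the pairs $(b_i,r_i)$.

Give the parts $\{w_1,w_2\}$, $\{b_i\}$ and $\{r_i\}$ the capacities $1$, $1$ and $k-1$, respectively. The feasible set $\{w_1,b_1,r_2,\dots,r_k\}$ has value $\Sigma-\lambda_2/k$. A symmetric point of $T\mathcal P_0$ has value at most

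$$\Phi(w,r)=2\lambda_1w(1-w)+\lambda_2(1-w^2)r+\lambda_3T(1-r)$$

for some $w\in[0,T/2]$ and $r\in[0,T]$.

The function $\Phi$ is affine in $r$. For $r=T$ it is maximized at $w=t$, and for $r=0$ it is maximized at $w=T/2$. The choice of $\lambda_3$ makes these two maxima equal. Average them with the weights $1-\pi$ and $\pi=1-(1+t)^{-2}$, respectively. This gives

$$\max\Phi=\Phi\Big(t,\frac{2t}{1+t}\Big)+\pi\lambda_1\Delta=\alpha\Sigma+\pi\lambda_1\Delta .$$

By Lemma B.2 with large $k$, no ratio above $\alpha+\pi\lambda_1\Delta/\Sigma$ is possible. This is the bound shown in Table 1.

It remains to estimate the gap. The inequality $\Delta\le2t^2\lambda_2$ implies $T(\lambda_2+\lambda_3)\ge\lambda_2(1+2t)$. Together with $\pi\le2t\le T$, this gives

$$\frac{\pi\lambda_1\Delta}\Sigma\le4t^4T^2\le\frac{T^6}4 .$$

It also gives $T\Sigma\ge1-4t^2+4t^3\ge0.66$. The polynomial $t^6(1-2t-t^2)$ is maximized at $t=(\sqrt{97}-7)/8$, where it is less than $0.00033$. Hence

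$$\frac{\pi\lambda_1\Delta}\Sigma=\frac{8(2+t)\,t^6(1-2t-t^2)}{T\Sigma}<0.01 .$$

### B.2 Monotone Objectives

First, let $d>1/2$. Write $d=(k+l)/(2k+l)$ for positive integers $k$ and $l$. With $s$ as in Section 3.2, we have $l/k=(1-2s)/s^2$.

Take $k$ disjoint pairs and $l$ further elements, with the cardinality bound $k+l$. A set earns $1$ for each pair it intersects, and $s$ for each further element it contains. The optimum is $k+sl=k(1-s)/s$.

A symmetric feasible point has some value $1-w$ on the paired elements and $1-r$ on the others, where $2kw+lr\ge k$. It falls short of the optimum by

$$kw^2+slr\ge s(2kw+lr)-ks^2\ge ks(1-s).$$

Lemma B.2 with $T=1$ now gives the bound $1-s^2=\beta(d)$.

Next, let $d\le1/2$. We use a hidden set, in the manner of [11]. Choose a uniformly random $O\subseteq\mathcal N$ of size $dn$. For a set $A$, let $a$ and $b$ be the fractions of $\mathcal N\setminus O$ and of $O$, respectively, that it contains. Put $\psi(z)=1-(1-z)^{1/d}$, and define

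$$f(A)=\begin{cases}\psi((1-d)a+db)&\text{if }b-a\le\varepsilon,\\ \psi(a+d\varepsilon)+d\,\psi'(a+d\varepsilon)(b-a-\varepsilon)&\text{otherwise.}\end{cases}$$

As a function of $(a,b)$, this is continuously differentiable. In the second region, its partial derivatives are

$$\frac{1-d}d(1-a-d\varepsilon)^{1/d-2}\big(1-b+(1-d)\varepsilon\big)\qquad\text{and}\qquad(1-a-d\varepsilon)^{1/d-1}.$$

Because $1/d\ge2$, the gradient is non-negative and non-increasing in both regions. Thus $f$ is monotone and submodular, with values in $[0,1]$. Bernoulli's inequality gives $f(O)\ge(1-\varepsilon)^2$.

Every fixed set $A$ satisfies $f(A)=\psi(|A|/n)$ with probability $1-e^{-\Omega(n)}$. Treat $R(y)$, where $y$ is the algorithm's output, as one additional query. A union bound and the concavity of $\psi$ then give $\mathbb E[F(y)]\le\psi(d)+o(1)=\beta(d)+o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. □
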